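# An asymptotically tight approximation for matroid congestion games with identical players

Claude

*Autonomous unpublished manuscript*

## Abstract

The known logarithmic lower bound for the social optimum of matroid congestion games stores a set cover instance in the differences between the players. We ask what remains of it when all $n$ players have the same matroid. For general non-decreasing costs, we show that a factor of $(1-o(1))\ln n$ is still unavoidable unless P = NP, even for spanning trees. This hardness, however, needs both the last few players and very steep costs. If $s$ players may be left out, the others can be served in polynomial time at no more than $1+\ln\frac{n}{s+1}$ times the optimal cost for all $n$ players. If marginal costs are at most $p\ge 3$ times average costs, all players can be served within a factor of $\ln p+\ln\ln p+O(1)$. Both guarantees are optimal up to lower-order terms: for large $\kappa=\min\{p,n/(s+1)\}$, the approximation threshold is $\ln\kappa\pm O(\ln\ln\kappa)$ unless P = NP. The algorithms extend, with corresponding guarantees and pseudopolynomial running time, to polymatroid games with several player types.

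*Keywords:* Congestion game, Approximation algorithm, Matroid, Polymatroid, Spanning tree, Outliers

## 1. Introduction

In a congestion game, as introduced by Rosenthal [19], every player selects a set of resources, and the cost of a resource is determined by its load. A social optimum is a choice of strategies of least total cost. When the strategies are bases of matroids or integral polymatroids and the costs are convex, it can be found efficiently. Convexity excludes set-up costs and volume discounts, however. For arbitrary non-decreasing costs, Harks, Oosterwijk and Vredeveld [12] gave a greedy $H_{\mathrm{rk}}$-approximation, where rk is the total rank and $H_k$ is the $k$-th harmonic number. They also proved a logarithmic lower bound.

Their reduction creates a different strategy space for every set of a Hitting Set instance. These spaces can be merged into one polymatroid, but not into one matroid. The reduction therefore says nothing about *symmetric* matroid games, in which all players have the same matroid. The basic example is the problem of Werneck et al. [23] of choosing $n$ spanning trees of one graph.

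This paper asks whether the logarithm survives when the players are identical, and if so, what it is the logarithm of.

### 1.1. Our Results

The answer involves two parameters. The first is a number $s\ge0$ of *outliers*, that is, players whom the algorithm may leave unserved. Its cost is still compared with the optimum for all players. The second is the *elasticity* $p\le\infty$ of the cost functions, an upper bound on the ratio of marginal cost to average cost. For symmetric matroid games we prove the following.

- For every sufficiently large $\kappa=\min\{p,n/(s+1)\}$, it is NP-hard to achieve a factor of $\ln\kappa-O(\ln\ln\kappa)$, even for spanning trees of a simple graph (Theorem 1). Taking $s=0$ and $p=\infty$ shows that symmetry alone does not help.
- For arbitrary non-decreasing costs, a factor of $1+\ln\frac n{s+1}$ is achievable with $s$ outliers (Theorem 2). In particular, a $(1-\varepsilon)$-fraction of the players can be served within a factor of $1+\ln(1/\varepsilon)$, whatever the size of the game.
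- For elasticity at most $p$, where $p\ge3$, a factor of $\ln p+\ln\ln p+O(1)$ is achievable without outliers (Theorem 3).

The last result gives a constant factor whenever each cost is a set-up cost plus a polynomial of bounded degree with non-negative coefficients. With distinct players, pure set-up costs are already as hard as Set Cover.

Both algorithms are stated for polymatroid games with several player types. For example, in a matroid game with $\tau$ types, all but $\varepsilon n$ players can be served within a factor of $1+\ln(\tau/\varepsilon)$.

The usual way to obtain a factor of about $\ln(1/\varepsilon)$ is to stop a greedy algorithm early. This fails here. If an $\varepsilon$-fraction of the total load is missing and the rank is at least $1/\varepsilon$, every player may be left without a base. We instead add one rule to the algorithm of [12]: a resource that can accept at most $s$ further units is filled with fictitious load, free of charge. The total fictitious load may be far larger than $s$. Nevertheless, a chain of tight sets shows that removing it loses only $s$ players of each type.

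### 1.2. Literature review

*Computing a social optimum.* Convex costs were treated by Werneck et al. [23] for spanning trees and by Ackermann et al. [1] for matroids. They are also covered by separable convex minimization over polymatroids [10, 11]; see [6, 14] for later extensions. Ackermann et al. proved NP-hardness for spanning tree games with non-monotone costs. For non-decreasing costs, logarithmic upper and lower bounds were obtained by Harks and von Falkenhausen [13] for singleton games and by Harks et al. [12] for polymatroid games.

Symmetric games also appear under the name of shifted combinatorial optimization. Levin and Onn [16] solved the convex case for matroids, and Koutecký et al. [15] approximated a maximization version. Set-up costs combined with polynomial costs are a standard model in energy-efficient network design [2].

For symmetric matroid games, we are not aware of an earlier super-constant lower bound, of a constant guarantee for bounded elasticity, or of a guarantee that improves with outliers beyond stopping early.

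*Covering problems.* Our cost analysis adapts Wolsey's analysis of greedy submodular cover [24]. His theorem, applied to pairs of a resource and a load, already gives the ratio of Theorem 2 for $s=0$, and we do not claim that case as new. Comparing a solution with the optimum for a larger population goes back to Roughgarden and Tardos [20].

Our graph gadget uses free capacity that falls just short of the demand. This idea occurs in the hardness proof of Chuzhoy and Naor [5] for capacitated vertex cover. Chandrasekaran et al. [4] found a related contrast between logarithmic hardness and bicriteria approximability for the problem of reducing density by deleting vertices. The set cover instances we start from are those of Feige [9] and Trevisan [22].

## 2. The Model

### 2.1. Polymatroids

Let $R=\{1,\dots,m\}$ be the set of resources. We write $x(U)=\sum_{r\in U}x_r$ and $a^+=\max\{a,0\}$, and $\chi_r$ denotes the unit vector of $r$. A *rank function* is a monotone submodular function $f:2^R\to\mathbb N$ with $f(\emptyset)=0$, given by a value oracle. It defines
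$$\mathbb P_f=\{\mathbf x\in\mathbb N^R: x(U)\le f(U)\text{ for all }U\subseteq R\},\qquad \mathbb B_f=\{\mathbf x\in\mathbb P_f: x(R)=f(R)\}.$$
The elements of $\mathbb B_f$ are called *bases*. A set $U$ is *tight* for $\mathbf y\in\mathbb P_f$ if $y(U)=f(U)$. The *slack* of a resource $r$ is
$$\rho_r(\mathbf y)=\min\{f(U)-y(U): r\in U\subseteq R\}.$$
This is the largest $j$ with $\mathbf y+j\chi_r\in\mathbb P_f$, and it can be computed by submodular function minimization. We use the following standard facts [10, 21].

**Property 1.** *Let $f$ and $f'$ be rank functions.*

*(a) For $\mathbf u\in\mathbb N^R$, every maximal element $\mathbf x$ of $\{\mathbf x\in\mathbb P_f:\mathbf x\le\mathbf u\}$ satisfies $x(R)=\min_{U\subseteq R}\{f(U)+u(R\setminus U)\}$.*

*(b) A union of sets that are tight for $\mathbf y\in\mathbb P_f$ is tight.*

*(c) We have $\mathbb B_{f+f'}=\mathbb B_f+\mathbb B_{f'}$, and a base of $f+f'$ can be decomposed accordingly in polynomial time.*

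*(d) The real base polytope of $f$, intersected with a box with integer bounds, is an integral polytope. An integer minimizer of a linear function over it can be found in polynomial time.*

### 2.2. Congestion Models with Player Types

There are $\tau$ types of players. Type $i$ consists of $n_i\ge1$ players, each of whom chooses a base of a rank function $f_i\neq0$. We put
$$n=\sum_i n_i,\qquad f=\sum_i n_if_i,\qquad \mathrm{rk}=f(R),\qquad \Delta=\max_{r\in R}f(\{r\}).$$
By Property 1(c), the load vectors of the strategy profiles are exactly the elements of $\mathbb B_f$. In a *matroid game* every $f_i$ is a matroid rank function, so that $\Delta\le n$ and $\mathrm{rk}\le nm$. A game is *symmetric* if $\tau=1$. In a *symmetric spanning tree game*, the resources are the edges of a connected graph and every player chooses a spanning tree. Unless stated otherwise, $n$ is encoded in unary.

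Every resource has a non-decreasing cost function $c_r:\mathbb N\to\mathbb Q_{\ge0}$ with $c_r(0)=0$. The social cost of a load vector $\mathbf b$ is $C(\mathbf b)=\sum_r c_r(b_r)$, and $\mathrm{OPT}=\min_{\mathbf b\in\mathbb B_f}C(\mathbf b)$.

**Definition 1.** A cost function $c$ has *elasticity at most $p$* if
$$x\,\bigl(c(x+1)-c(x)\bigr)\le p\,c(x)\qquad\text{for all integers }x\ge1.$$
The value $p=\infty$ imposes no condition.

Concave functions have elasticity at most 1. Suppose that $c$ agrees for $x\ge1$ with a polynomial of degree $q$ with non-negative coefficients, whose constant term is then a set-up cost. Its elasticity is at most $2^q-1$, because $x((1+1/x)^q-1)\le2^q-1$ for $x\ge1$.

### 2.3. Computing Cheap Profiles with Outliers

**Problem 1.** *Find Cheap Profile with Outliers*

**Input:** A congestion model as above and an integer $s\ge0$.

**Objective:** Find strategies of small social cost for $(n_i-s)^+$ players of every type $i$.

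An *$\alpha$-approximation with $s$ outliers* returns such strategies with social cost at most $\alpha\cdot\mathrm{OPT}$. For $s=0$ this is an ordinary approximation algorithm.

## 3. An asymptotically tight approximation

We begin with the lower bound. It requires hard set cover instances in which the sets are small and every element lies in far fewer sets still. The following lemma is implicit in [9, 22]. Since the bound on the frequencies is not part of its usual statement, we include a proof, phrased for projection games as in [17].

**Lemma 1.** *There is a constant $\alpha\ge1$ such that the following is NP-hard for every sufficiently large integer $K$. Given an integer $k$ and a set system with sets of size at most $K$, in which every element lies in at most $(\ln K)^\alpha$ sets, distinguish the case that $k$ sets cover all elements from the case that every cover has more than $(\ln K-\alpha\ln\ln K)k$ sets.*

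*Proof.* A projection game consists of a bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for every edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$.

We use the following consequence of the PCP theorem and parallel repetition [3, 18]; see [9, Section 2]. There is a constant $\gamma\in(0,1]$ such that, for every $\ell$, it is NP-hard to distinguish satisfiable games from games in which no labeling satisfies more than a $2^{-\gamma\ell}$-fraction of the edges. Here the vertices of $A$ have degree $3^\ell$, those of $B$ have degree $5^\ell$, $|\Sigma_A|=7^\ell$ and $|\Sigma_B|=2^\ell$.

Put
$$L=\lceil\ln K\rceil,\qquad \ell=\lceil(8/\gamma)\log_2L\rceil,\qquad M=\lfloor K/75^\ell\rfloor,\qquad T=\ln M-3\ln L-3 .$$
Then $T=\ln K-O(\ln\ln K)$ and $T+1\le L$. We write $[M]=\{1,\dots,M\}$.

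We first choose maps $h_\omega:[M]\to[L]$, for $\omega\in\Sigma_B$, such that $[M]$ cannot be covered by at most $(T+1)L$ *parts* $h_\omega^{-1}(i)$ with pairwise different $\omega$. For uniformly random maps, a fixed choice of such parts misses each point independently with probability at least
$$(1-1/L)^{(T+1)L}\ge e^{-T-3}=L^3/M.$$
It therefore covers $[M]$ with probability at most $e^{-L^3}$. There are at most $(2^\ell L+1)^{L^2}=e^{O(L^2\ln L)}$ choices, so suitable maps exist. They depend only on the constant $K$.

Identify the neighbors of each $b\in B$ with the field $\mathbb F$ of order $5^\ell\ge L$, and fix distinct $\xi_1,\dots,\xi_L\in\mathbb F$. A *block* is a triple $(b,v,v')\in B\times\mathbb F^2$, and its $i$-th vertex $a_i$ is the neighbor $v+v'\xi_i$ of $b$. In a uniformly random block, each $a_i$ is uniform in $A$. Moreover, given $b$, the vertices $a_i$ and $a_j$ are independent uniform neighbors of $b$ whenever $i\ne j$.

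The universe contains a copy of $[M]$ for every block. There is one set for every pair $(a,\sigma)\in A\times\Sigma_A$. For every block and every index $i$ with $a_i=a$, this set contains the part $h_{\pi_{ab}(\sigma)}^{-1}(i)$ of that block. The sets have size at most $3^\ell25^\ell M\le K$, and every element lies in at most $7^\ell L=(\ln K)^{O(1)}$ sets. Let $k=|A|$. A labeling that satisfies all edges gives a cover with $k$ sets.

Conversely, consider a cover with at most $Tk$ sets, and let $\Lambda(a)$ consist of the labels $\sigma$ for which it uses $(a,\sigma)$. By Markov's inequality, at least a $1/(T+1)\ge 1/L$ fraction of the blocks satisfy $\sum_i|\Lambda(a_i)|\le(T+1)L\le L^2$. By the choice of the maps, each such block has indices $i\ne j$ for which $\pi_{a_ib}(\Lambda(a_i))$ and $\pi_{a_jb}(\Lambda(a_j))$ intersect.

Now take a uniform $b\in B$ and two independent uniform neighbors $a,a'$. By a union bound over the pairs $(i,j)$, with probability at least $L^{-3}$ the lists $\Lambda(a)$ and $\Lambda(a')$ have size at most $L^2$ and intersecting projections. Label every $a$ by a random element of $\Lambda(a)$. Independently, label every $b$ by projecting a random element of the list of a random neighbor. Use arbitrary labels where lists are empty. The expected fraction of satisfied edges is at least $L^{-7}>2^{-\gamma\ell}$. Hence, in the second case of the projection game, every cover has more than $Tk$ sets. □

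**Theorem 1.** *There are constants $\beta$ and $\kappa_0$ with the following property. Fix integers $n>s\ge0$ and $p\le\infty$ such that $\kappa=\min\{p,n/(s+1)\}\ge\kappa_0$. Unless P = NP, there is no polynomial time $(\ln\kappa-\beta\ln\ln\kappa)$-approximation with $s$ outliers for symmetric $n$-player spanning tree games on simple graphs with costs of elasticity at most $p$.*

*Proof.* Round $\kappa$ down to an integer. With $\alpha$ from Lemma 1, set
$$\varphi=\lceil(\ln\kappa)^\alpha\rceil,\quad K=\Bigl\lfloor\frac\kappa{\varphi^4}\Bigr\rfloor,\quad w=\Bigl\lceil\frac n\kappa\log_2\kappa\Bigr\rceil,\quad d=3(\varphi+1)w,\quad \eta=\frac{3(\varphi+1)}\kappa .$$
For large $\kappa$ we have $s\le w$, $dK<n$ and $\eta<1$. Take an instance $(X,\mathcal S,k)$ from Lemma 1 for this $K$. Every element lies in at most $\varphi$ sets. We may assume that every element lies in some set and that no set is empty.

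The graph has a root $o$, a vertex for every element $j\in X$, and a vertex for every set $S\in\mathcal S$. Its edges and their *nominal loads* $u_e$ are:

- a root edge $oj$ with $u_{oj}=n-d$ for every $j\in X$;
- a root edge $oS$ with $u_{oS}=n-d|S|$ for every $S\in\mathcal S$;
- a cross edge $Sj$ with $u_{Sj}=d$ whenever $j\in S$.

For $x\ge1$, the costs are
$$c_e(x)=\begin{cases}\min\bigl\{1,\ \eta\,(1+\kappa/n)^{(\min\{x,n\}-u_e)^+}\bigr\}&\text{if $e$ is a root edge,}\\[2pt] \eta+(x-d)^+/w&\text{if $e$ is a cross edge.}\end{cases}$$
The cost of a root edge grows by a factor of at most $1+\kappa/n$ per unit for $1\le x<n$, and is constant from $n$ on. So its elasticity is at most $\kappa\le p$. The same bound holds for cross edges, because $d/w=\kappa\eta$.

An edge whose load is at most nominal costs at most $\eta$. A root edge whose load lies between $u_e+w$ and $n$ costs 1, because $(1+\kappa/n)^w\ge2^{w\kappa/n}\ge\kappa\ge1/\eta$.

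*From a cover to $n$ trees.* Let $\mathcal C$ be a cover with at most $k$ sets. We describe each player's tree by giving every vertex other than $o$ a parent.

- A set in $\mathcal C$ has parent $o$ for all players.
- An element $j$ has as its parent a fixed set of $\mathcal C$ containing it for $d$ players, and $o$ for the others.
- For a set $S\notin\mathcal C$, choose disjoint groups of $d$ players, one for each $j\in S$. The parent of $S$ is $j$ for the group of $j$, and $o$ for all remaining players.

Parents precede their children in the order $o,\ \mathcal C,\ X,\ \mathcal S\setminus\mathcal C$, so we obtain spanning trees. Only the edges $oS$ with $S\in\mathcal C$ exceed their nominal load. The graph has at most $3\varphi|X|\le3\varphi Kk$ edges. For large $\kappa$, this gives
$$\mathrm{OPT}\le k+3\varphi Kk\eta\le(1+1/\ln\kappa)\,k. \tag{1}$$

*From $n-s$ trees to a cover.* Let $\mathbf b$ be the load vector of $n-s$ spanning trees. Select every set $S$ whose incident edges cost at least 1 in total. In addition, for every element $j$ whose root edge costs 1, select one set containing $j$. Different selections are charged to disjoint sets of edges, so at most $C(\mathbf b)$ sets are selected.

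Suppose that an element $j$ is not covered. Then $b_{oj}<n-d+w$, and every set $S\ni j$ satisfies
$$b_{oS}<n-d|S|+w\qquad\text{and}\qquad\sum_{j'\in S}b_{Sj'}<d|S|+w .$$
Let $W$ consist of $j$ and the sets containing it. By the above, the edges with an endpoint in $W$ have total load less than $|W|(n+2w)-d$. On the other hand, every spanning tree contains $|W|$ such edges, namely the parent edges of the vertices in $W$. Their total load is therefore at least $|W|(n-s)$. It follows that
$$d<|W|(2w+s)\le3(\varphi+1)w=d,$$
a contradiction. Thus there is a cover with at most $C(\mathbf b)$ sets.

Together with (1), this shows that an approximation factor of $(\ln K-\alpha\ln\ln K)/(1+1/\ln\kappa)$ would distinguish the two cases of Lemma 1. This factor is $\ln\kappa-O(\ln\ln\kappa)$. □

**Remark 1.** Without outliers and without a bound on the elasticity, the reduction can be made exact. Take any set system, $n=|X|$ and $d=1$. Let an edge cost 0 up to its nominal load and 1 above it. The same two arguments show that OPT equals the size of a minimum cover. By [7], a factor of $(1-\delta)\ln n$ is then NP-hard for every $\delta>0$, also when $n$ grows with the graph.

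We now turn to the algorithm (see Algorithm 1). It maintains *target loads* $\mathbf t$, which are paid for, and *fictitious loads* $\mathbf z$, which are not. Their sum always lies in $\mathbb P_f$. If some resource has a positive slack of at most $s$, a *free step* fills it with fictitious load. Otherwise a *paid step* raises a target load at the least cost per unit, as in [12]. At the end, the fictitious load is discarded and the served players are placed within $\mathbf t$.

> **Algorithm 1:** Greedy algorithm with free steps
>
> **Input:** A congestion model and an integer $s\ge0$
>
> **Output:** Strategies for $(n_i-s)^+$ players of every type $i$
>
> 1. Set $\mathbf t\leftarrow\mathbf 0$ and $\mathbf z\leftarrow\mathbf 0$.
> 2. **While** $t(R)+z(R)<\mathrm{rk}$:
>    - Compute $\rho_r=\rho_r(\mathbf t+\mathbf z)$ with respect to $f$ for all $r\in R$.
>    - **If** $1\le\rho_r\le s$ for some $r$, set $z_r\leftarrow\rho_r$ for one such $r$.
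>    - **Else** choose $(r,j)$ with $1\le j\le\rho_r$ minimizing $\bigl(c_r(t_r+j)-c_r(t_r)\bigr)/j$, and set $t_r\leftarrow t_r+j$.
> 3. Let $g=\sum_i(n_i-s)^+f_i$, and compute a maximal $\mathbf x\in\mathbb P_g$ with $\mathbf x\le\mathbf t$.
> 4. **Return** a decomposition of $\mathbf x$ into strategies.

We compute slacks by submodular function minimization. The test on prefixes in [12, Algorithm 2] would not suffice, since it accepts $\mathbf t=(0,2)$ for $f(U)=|U|$.

Slacks never increase, and a free step leaves its resource with slack zero. Hence every resource receives at most one free step, and $z_r=0$ as long as $\rho_r>0$. By Property 1(a), some slack is positive until $\mathbf t+\mathbf z$ is a base, so every iteration is well defined.

For integers $a\ge1$, define
$$\lambda(a)=1+\sum_{i=s+2}^{a}\frac1i .$$
Thus $\lambda(a)=1$ for $a\le s+1$, and $\lambda(a)=1+H_a-H_{s+1}\le1+\ln\frac a{s+1}$ for $a\ge s+1$.

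**Theorem 2.** *For arbitrary non-decreasing costs, Algorithm 1 is a $\lambda(\Delta)$-approximation with $s$ outliers. Its running time is polynomial in $m$ and $\mathrm{rk}$. For matroid games and $s<n$, it is a polynomial time $\bigl(1+\ln\frac n{s+1}\bigr)$-approximation with $s$ outliers.*

The proof consists of two lemmas. The first shows that discarding $\mathbf z$ loses at most $s$ players of each type.

**Lemma 2.** *The vector $\mathbf x$ computed in Step 3 is a base of $g$.*

*Proof.* Let $\mathbf t$ and $\mathbf z$ be the final vectors, and let $\mathbf y=\mathbf t+\mathbf z\in\mathbb B_f$. Suppose that the free steps were made on $r_1,\dots,r_q$, in this order. Let $F_k$ be the set of resources with slack zero immediately after the $k$-th free step, and put $F_0=\emptyset$ and $F_{q+1}=R$. These sets form a chain.

For $1\le k\le q$, the set $F_k$ is the union of the sets that are tight at that moment. By Property 1(b) it is tight, and it stays tight. So $y(F_k)=f(F_k)$ for all $k$. Moreover $r_k\in F_k\setminus F_{k-1}$, because $r_k$ has positive slack until its free step. Every layer of the chain thus contains at most one of $r_1,\dots,r_q$, and
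$$z(F_k\setminus F_{k-1})\le s\qquad(k=1,\dots,q+1).$$

**Claim 1.** *If $F_{k-1}\subseteq W\subseteq F_k$, then $t(F_k\setminus W)\ge g(F_k)-g(W)$.*

We first derive the lemma from the claim. Given $U\subseteq R$, put $W_k=F_{k-1}\cup(U\cap F_k)$. The sets $F_k\setminus W_k$ partition $R\setminus U$, and submodularity gives
$$g(W_k)\le g(F_{k-1})+g(U\cap F_k)-g(U\cap F_{k-1}).$$
Therefore
$$t(R\setminus U)\ge\sum_{k=1}^{q+1}\bigl(g(F_k)-g(F_{k-1})-g(U\cap F_k)+g(U\cap F_{k-1})\bigr)=g(R)-g(U).$$
Since $U$ was arbitrary, Property 1(a) yields $x(R)=g(R)$.

*Proof of Claim 1.* The numbers $\delta_i=f_i(F_k)-f_i(W)$ are non-negative integers, and $g(F_k)-g(W)=\sum_i(n_i-s)^+\delta_i$. If this sum is zero, there is nothing to prove. Otherwise some type has $n_i>s$ and $\delta_i\ge1$. This type accounts for the last inequality in
$$t(F_k\setminus W)\ \ge\ y(F_k)-y(W)-s\ \ge\ f(F_k)-f(W)-s\ =\ \sum_in_i\delta_i-s\ \ge\ \sum_i(n_i-s)^+\delta_i .\qquad\square$$

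**Lemma 3.** *The final target loads satisfy $C(\mathbf t)\le\lambda(\Delta)\cdot\mathrm{OPT}$.*

*Proof.* Let $\mathbf b^*$ be an optimal load vector. Number the paid steps $1,\dots,q$. Let $\mathbf t^k$, $\mathbf y^k=\mathbf t^k+\mathbf z^k$ and $\rho^k_r$ be the values immediately before paid step $k$. Suppose that this step adds $j_k$ units at a cost of $\theta_k$ per unit. Then $C(\mathbf t)=\sum_k\theta_kj_k$.

The prices satisfy $0=:\theta_0\le\theta_1\le\dots\le\theta_q$. To see this, consider an increment available in paid step $k+1$. If its resource was not chosen in step $k$, it was available at the same price in step $k$. If its resource was chosen, then the two increments together were available in step $k$. Their average price is at least $\theta_k$, and hence so is the price of the second one.

Define
$$a_r^k=\min\{\rho_r^k,\ (b_r^*-t_r^k)^+\}\quad(k\le q),\qquad a_r^{q+1}=0 .$$
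These numbers are non-increasing in $k$. Apply Property 1(a) to the componentwise maximum of $\mathbf y^k$ and $\mathbf b^*$. As in [12, Claim 1], we obtain a base $\hat{\mathbf b}$ of $f$ with $y_r^k\le\hat b_r\le\max\{y^k_r,b_r^*\}$ for all $r$. We also have $\hat b_r-y_r^k\le\rho_r^k$, and so $\hat b_r-y_r^k\le a_r^k$. Hence
$$\sum_{l\ge k}j_l\le\mathrm{rk}-y^k(R)\le\sum_ra_r^k .$$
Summing by parts twice, we get
$$C(\mathbf t)=\sum_{k=1}^q(\theta_k-\theta_{k-1})\sum_{l\ge k}j_l\ \le\ \sum_{r}\sum_{k=1}^q(\theta_k-\theta_{k-1})a_r^k\ =\ \sum_r\sum_{k=1}^q\theta_k(a_r^k-a_r^{k+1}). \tag{2}$$

Fix a resource $r$ and omit its index. If $a^k>0$, put $\Gamma^k=c(b^*)-c(t^k)\ge0$ and $\Phi^k=\Gamma^k\lambda(a^k)$. If $a^k=0$, put $\Phi^k=0$. We show that
$$\theta_k(a^k-a^{k+1})\le\Phi^k-\Phi^{k+1}. \tag{3}$$

This is trivial if $a^k=0$. Otherwise, adding $a^k$ units to $r$ is a candidate in step $k$, and $t^k+a^k\le b^*$. Hence $\theta_ka^k\le\Gamma^k$, which proves (3) if $a^{k+1}=0$.

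Now let $a^{k+1}>0$. Let $j$ be the number of units that step $k$ adds to $r$, so $j=0$ if another resource is chosen. Put
$$\bar a=a^k-j=\min\{\rho^k-j,\ b^*-t^{k+1}\}.$$
Then $\Gamma^{k+1}=\Gamma^k-\theta_kj\ge\theta_k\bar a$. Since $\rho^{k+1}\le\rho^k-j$, we have $a^{k+1}\le\bar a$. If this inequality is strict, then $a^{k+1}=\rho^{k+1}$. This is a positive slack at the start of a paid step, so it is at least $s+1$. In both cases,
$$\theta_k(\bar a-a^{k+1})\le\Gamma^{k+1}\,\frac{\bar a-a^{k+1}}{\bar a}\le\Gamma^{k+1}\bigl(\lambda(\bar a)-\lambda(a^{k+1})\bigr)\le\Gamma^{k+1}\bigl(\lambda(a^k)-\lambda(a^{k+1})\bigr).$$
Adding $\theta_kj=\Gamma^k-\Gamma^{k+1}\le(\Gamma^k-\Gamma^{k+1})\lambda(a^k)$ gives (3).

By (3), resource $r$ contributes at most $\Phi^1$ to (2). Since $a^1\le f(\{r\})\le\Delta$, we have $\Phi^1\le\lambda(\Delta)c_r(b_r^*)$. Summing over $r$ proves the lemma. □

*Proof of Theorem 2.* By Lemma 2 and Property 1(c), $\mathbf x$ decomposes into the required strategies. By monotonicity and Lemma 3, $C(\mathbf x)\le C(\mathbf t)\le\lambda(\Delta)\cdot\mathrm{OPT}$. There are at most rk iterations, each with $m$ slack computations and at most $m\Delta$ candidate increments. Step 3 raises the coordinates of $\mathbf x$ one after another, using $m$ slack computations for $g$. Step 4 needs at most $n\le\mathrm{rk}$ decompositions. □

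For a matroid game and $0<\varepsilon<1$, the choice $s=\lfloor\varepsilon n/\tau\rfloor$ leaves out at most $\varepsilon n$ players in total and gives the factor $1+\ln(\tau/\varepsilon)$.

When the elasticity is bounded, the outliers can be brought back by spreading them proportionally over the resources that the other players use.

**Theorem 3.** *Suppose that all cost functions have elasticity at most $p$, where $3\le p<\infty$. Let $\nu=\min_in_i$ and $\mu=p\Delta/\nu$. A strategy profile for all players with social cost at most $(\ln\mu+\ln\ln\mu+O(1))\cdot\mathrm{OPT}$ can be computed in time polynomial in $m$ and $\mathrm{rk}$. For symmetric matroid games, this is a polynomial time $(\ln p+\ln\ln p+O(1))$-approximation.*

*Proof.* Extend every cost function $c$ to the non-negative reals by linear interpolation. Let $x\ge1$ be an integer, let $\delta=c(x+1)-c(x)$, and let $x<\xi<x+1$. Then
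$$\xi\,c'(\xi)=x\delta+(\xi-x)\delta\le p\,c(x)+p(\xi-x)\delta=p\,c(\xi).$$
So $c(\xi)/\xi^p$ is non-increasing on $[1,\infty)$, and
$$c(\zeta x)\le\zeta^pc(x)\qquad\text{for all }\zeta\ge1\text{ and }x\in\mathbb N. \tag{4}$$

Since $\Delta\ge\nu$, we have $\mu\ge3$. Put $L=\lceil\ln\mu\rceil$ and run Algorithm 1 with $s=\lfloor\nu/(pL+1)\rfloor<\nu$. As $\Delta/(s+1)\le2\mu L$, Theorem 2 gives
$$C(\mathbf x)\le(1+\ln(2\mu L))\cdot\mathrm{OPT}.$$
Write $\mathbf x=\sum_i\mathbf x^i$, where $\mathbf x^i$ is the load of the served players of type $i$. The vector
$$\bar{\mathbf x}=\sum_i\frac{n_i}{n_i-s}\,\mathbf x^i$$
lies in the real base polytope of $f$, and $\bar{\mathbf x}\le\frac{\nu}{\nu-s}\mathbf x\le\bigl(1+\frac1{pL}\bigr)\mathbf x$. By (4), $C(\bar{\mathbf x})\le e^{1/L}C(\mathbf x)$.

The interpolated social cost is affine on the box between $\lfloor\bar{\mathbf x}\rfloor$ and $\lceil\bar{\mathbf x}\rceil$. Property 1(d) therefore yields $\mathbf b\in\mathbb B_f$ with $C(\mathbf b)\le C(\bar{\mathbf x})$, which we decompose by Property 1(c). The resulting factor is at most
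$$(1+2/L)\bigl(1+\ln(2\mu L)\bigr)=\ln\mu+\ln\ln\mu+O(1).$$
In a symmetric matroid game, $\Delta=\nu=n$ and hence $\mu=p$. □

For symmetric matroid games, we use Theorem 2 if $n/(s+1)\le p$ and Theorem 3 otherwise. Together with Theorem 1, this shows that the approximation threshold is $\ln\kappa\pm O(\ln\ln\kappa)$ for all large $\kappa$, unless P = NP.

**Remark 2.** The dependence on $\Delta/\nu$ in Theorem 3 cannot be removed when there are many types. The Hitting Set games of [12, 13] have pure set-up costs, which have elasticity 0, and replacing every player by $\nu$ copies does not change their optimum. For several types, we do not claim that our bounds are tight in all parameters simultaneously.

**Remark 3.** If only an $\varepsilon$-fraction of the players of a symmetric matroid game is to be served, Theorem 2 gives a factor of $1+O(\varepsilon)$ as $\varepsilon\to0$. A factor of exactly 1 is NP-hard for every fixed $\varepsilon>0$.

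To see this, take a connected graph $(V,E)$, and let an edge cost 0 at load at most 1 and cost 1 otherwise. If some bond (an inclusion-minimal non-empty cut) has at least $n$ edges, the players can share spanning trees of its two sides and cross it on different edges. Then $\mathrm{OPT}\le|V|-2$. Conversely, if $k$ trees cost at most $|V|-2$, their shared edges do not connect the graph. Any bond avoiding the shared edges then has at least $k$ edges. Trying all $n\le|E|$ would approximate the largest bond within a constant factor, which is NP-hard [8].

## References

[1] H. Ackermann, H. Röglin, and B. Vöcking. On the impact of combinatorial structure on congestion games. *J. ACM*, 55(6):1–22, 2008.

[2] M. Andrews, S. Antonakopoulos, and L. Zhang. Minimum-cost network design with (dis)economies of scale. In *Proc. 51st FOCS*, 2010.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

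[4] K. Chandrasekaran, C. Chekuri, and S. Kulkarni. On deleting vertices to reduce density in graphs and supermodular functions. In *Proc. 52nd ICALP*, 2025.

[5] J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM J. Comput.*, 36(2):498–515, 2006.

[6] A. Del Pia, M. Ferris, and C. Michini. Totally unimodular congestion games. In *Proc. 28th SODA*, 2017.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. 46th STOC*, pages 624–633, 2014.

[8] G. L. Duarte, D. Lokshtanov, L. L. C. Pedrosa, R. C. S. Schouery, and U. S. Souza. Computing the largest bond of a graph. In *Proc. 14th IPEC*, 2019.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[10] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

[11] H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.*, 54(2):227–236, 1991.

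[12] T. Harks, T. Oosterwijk, and T. Vredeveld. A logarithmic approximation for polymatroid congestion games. *Oper. Res. Lett.*, 44(6), 2016.

[13] T. Harks and P. von Falkenhausen. Optimal cost sharing for capacitated facility location games. *European J. Oper. Res.*, 239(1):187–198, 2014.

[14] Y. Iwamasa and K. Takazawa. Optimal matroid bases with intersection constraints: Valuated matroids, M-convex functions, and their applications. arXiv:2003.02424, 2020.

[15] M. Koutecký, A. Levin, S. M. Meesum, and S. Onn. Approximate shifted combinatorial optimization. Preprint, 2017.

[16] A. Levin and S. Onn. Shifted matroid optimization. *Oper. Res. Lett.*, 44(4):535–539, 2016.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory Comput.*, 11:221–235, 2015.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

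[19] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory*, 2(1):65–67, 1973.

[20] T. Roughgarden and É. Tardos. How bad is selfish routing? *J. ACM*, 49(2):236–259, 2002.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. 33rd STOC*, pages 453–461, 2001.

[23] R. Werneck, J. Setubal, and A. da Conceição. Finding minimum congestion spanning trees. *J. Exp. Algorithmics*, 5:11, 2000.

[24] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
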